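\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact scalarization via utility functions of optimal degree\\ in convex multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the Pareto optimal points of a convex multi-objective problem are exactly the maximizers of strictly monotone utility functions. Lampariello, Sagratella, Sasso, and Shikhman showed that such maximizers are Pareto optimal, and stated the converse for Cobb-Douglas and CES utilities. That converse fails, because quasiconcave strictly monotone utilities reach only those Slater points which are properly Pareto optimal. We prove the converse for a class of smooth nested utilities. For subanalytic problems with $m$ objectives, a sum of at most $m$ odd powers of affine functions suffices. For polynomial problems we determine the smallest sufficient degree exactly, in terms of the degree $d$ of the data and the numbers of variables, objectives, and constraints. No constraint qualification is needed. Over a polyhedron of arbitrary dimension the answer is $1+d+\dots+d^{m-1}$, which is $2^m-1$ for quadratic objectives. A Cobb-Douglas version of the construction is a barrier without spurious stationary points. For it, the projected gradient scheme converges from every Slater point at the rate $O(1/k)$, although the utility need not be quasiconcave. In portfolio selection, cubic utilities recover every efficient portfolio.
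\end{abstract}

\section{Introduction}

A family of scalarizations should produce all Pareto optimal points and nothing else. The classical families miss this goal even for convex problems, see \cite{ehrgott}. \emph{Weighted sums} give the weak Pareto optimal points if the weights are nonnegative, and the properly Pareto optimal points if they are positive \cite{geoffrion}. The latter are dense in the Pareto front \cite{abb}, but need not exhaust it. \emph{Reference point} methods face the same dilemma, and Wierzbicki \cite{wierzbicki86} pointed out that no continuous achievement function resolves it for arbitrary outcome sets. Exact descriptions are available if one adds \emph{constraints} which violate the Slater condition, as in Benson's method \cite{benson}, or if one optimizes in \emph{several rounds} \cite{che}.

Lampariello, Sagratella, Sasso, and Shikhman \cite{lsss} maximize a utility function of the objectives' gains over a disagreement point. Their main result, \cite[Theorem 2.10]{lsss}, says that strictly monotone utilities yield Pareto optimal points. In Theorems 3.7(ii), 3.20(ii), and 3.21(i) they state conversely that every Pareto optimal Slater point is recovered by a Cobb-Douglas or CES utility with positive parameters. These three statements do not hold as written, see Remark \ref{rem:counter}. The other recovery results in \cite{lsss} use Leontief utilities or allow vanishing parameters. Such utilities are not strictly monotone, and their maximizers may be only weakly Pareto optimal.

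In this paper we turn \cite[Theorem 2.10]{lsss} into an equivalence, and we determine how complicated the utility function has to be. In bargaining terms, the objectives form at most $m$ coalitions, which may overlap. Each coalition compares its weighted gain with a threshold, and the surpluses are raised to odd powers and added. Oddness gives strict monotonicity. Growing powers make the surplus of a later coalition negligible compared with the deficits it causes for earlier ones. For convex polynomial data of degree at most $d$, with $d$ even, $n$ variables, $m$ objectives, $p$ nonlinear constraints, and any number of linear ones, the smallest degree that always suffices turns out to be
\begin{equation}\label{eq:D}
D \triangleq 1+\sum_{i=\max\{1,\,s-m+2\}}^{s} d^{\,i}, \qquad\text{where } s\triangleq\min\{n,\;m+p-1\}.
\end{equation}

The results are arranged as follows. In Section \ref{sec:frame} we identify the obstruction caused by quasiconcavity, introduce nested utility functions, and reduce the recovery of a point to one inequality, see Theorem \ref{th:balance}. Section \ref{sec:recovery} contains the main results. Theorem \ref{th:main} recovers every Pareto optimal point, and Theorem \ref{th:lower} shows that the degree \eqref{eq:D} cannot be lowered by any strictly monotone polynomial, nested or not. In Section \ref{sec:algo} we prove that the numerical scheme of \cite{lsss} converges for the utilities so constructed, see Theorem \ref{th:conv}. Section \ref{sec:portfolio} treats portfolio selection.

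We now comment on earlier work. The closest result is due to Che, Kim, Kojima, and Ryan \cite{che}. They characterize the Pareto optima of a closed convex set by at most $m$ successive weighted sums, and derive a description by successive Nash bargaining. The single welfare function they obtain is a minimum of affine functions, which in general is neither smooth nor strictly monotone. We use their theorem in the subanalytic case, and merge its rounds into one strictly monotone polynomial. The general scalarization results in \cite{zamani} and the recent analysis of weighted norms in \cite{neussel} concern properly Pareto optimal points. Treating gains and losses differently goes back to the penalty scalarizations of \cite{wierzbicki80}, and trade-off bounds of higher order appear in \cite{ginchev}. In the polynomial case we combine facial reduction \cite{bw} with H\"older error bounds, as was done for inequality systems in \cite{wangpang,sturm}. Error bounds with the exponents $1/d$ and $1/d^n$ for convex polynomials were recently obtained in \cite{residual}, and our extremal problem adapts the standard chain example, cf. \cite[Example 3.1]{bly}. Error bounds account for the leading term of \eqref{eq:D}. The other terms are forced by monotonicity, see Lemma \ref{lem:order}. We know of no earlier determination of this degree.

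In summary, the contributions are the following.
\begin{itemize}
\item For convex subanalytic problems, the Pareto optimal points are exactly the maximizers of strictly monotone polynomial utilities. Neither convexity nor subanalyticity can be omitted. Smooth utilities suffice for all convex problems.
\item For convex polynomial problems, the optimal degree is \eqref{eq:D} for all $n$, $m$, $p$, and $d$.
\item Every Pareto optimal value at a Slater point, proper or not, is the limit of the projected gradient scheme for a strictly monotone barrier utility, from any Slater starting point.
\end{itemize}

We write $\R^m_+$ and $\R^m_{++}$ for the nonnegative and the positive orthant, and $e_j$ for the unit vectors. Inequalities between vectors are componentwise. We put $t^+\triangleq\max\{t,0\}$ and $t^-\triangleq\max\{-t,0\}$. The one-sided derivative of $h$ at $x$ in the direction $z$ is $h'(x;z)$. The letter $C$ stands for positive constants which do not depend on $x$ and may change from line to line.

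\section{Scalarization via nested utility functions}\label{sec:frame}

The setting is that of \cite{lsss}. For $m\ge2$ we consider
\begin{equation}\label{eq:mop}
\underset{x}{\mbox{minimize}}\quad f(x)\triangleq\big(f_1(x),\ldots,f_m(x)\big)^\T \quad\mbox{s.t.}\quad x\in K,
\end{equation}
where $K\subseteq\R^n$ is closed and convex, and each $f_j:\R^n\to\R$ is convex.

\begin{definition}
A point $\widehat x\in K$ is Pareto optimal if $x\in K$ and $f(x)\le f(\widehat x)$ imply $f(x)=f(\widehat x)$. The set of these points is $P$. The point $\widehat x$ is properly Pareto optimal if it minimizes $\lambda^\T f$ on $K$ for some $\lambda\in\R^m_{++}$.
\end{definition}

For convex problems, the latter notion agrees with that of \cite{geoffrion}. We fix a disagreement point $a\in\R^m$ and put
\[
F\triangleq\{x\in K: f(x)\le a\},\qquad S\triangleq\{x\in K: f(x)<a\}.
\]
Throughout, $F$ is assumed nonempty and bounded, hence compact. The elements of $S$ are called Slater points. A utility function $u$ is finite and continuous on $\R^m_+$, and equals $-\infty$ elsewhere. The scalarized problem is
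\begin{equation}\label{eq:scal}
\underset{x}{\mbox{maximize}}\quad h(x)\triangleq u(a-f(x))\quad\mbox{s.t.}\quad x\in K.
\end{equation}
We call $u$ monotone on a set if $y\le y'$ implies $u(y)\le u(y')$ there, and strictly monotone if this inequality is strict for $y\ne y'$. It is a barrier if it is constant on the boundary of $\R^m_+$ and exceeds this constant on $\R^m_{++}$.

\begin{theorem}[{\cite[Propositions 2.6, 2.8, and Theorem 2.10]{lsss}}]\label{th:lsss}
The following statements hold:
\begin{itemize}
\item[(i)] if $u$ is strictly monotone on $\R^m_+$, then the solutions of \eqref{eq:scal} lie in $P\cap F$;
\item[(ii)] if $S\neq\emptyset$, and $u$ is a barrier which is strictly monotone on $\R^m_{++}$, then they lie in $P\cap S$.
\end{itemize}
\end{theorem}

A standard separation argument shows that quasiconcave utilities cannot provide a converse.

\begin{proposition}\label{prop:qc}
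Let $u$ be quasiconcave and strictly monotone on $\R^m_{++}$. If $x^*\in S$ solves \eqref{eq:scal}, then $x^*$ is properly Pareto optimal.
\end{proposition}
\begin{proof}
Put $y^*\triangleq a-f(x^*)$. The set $A\triangleq\{y\in\R^m_{++}:u(y)>u(y^*)\}$ is open and convex, and contains $y^*+\sigma e_j$ for all $\sigma>0$ and all $j$. By monotonicity and the optimality of $x^*$, it does not meet the convex set $B\triangleq a-f(K)-\R^m_+$. Hence, there is $\lambda\in\R^m$ with
\[
\lambda^\T y>\sup_{y'\in B}\lambda^\T y'\ge\lambda^\T y^*\qquad\forall y\in A.
\]
Taking $y=y^*+\sigma e_j$ gives $\lambda_j>0$. Letting $\sigma\downarrow0$ shows that the supremum equals $\lambda^\T y^*$. Thus, $x^*$ minimizes $\lambda^\T f$ on $K$.
\end{proof}

\begin{remark}\label{rem:counter}
Let $K=[-1,1]$, $f(x)=(x^2,-x)^\T$, and $a=(1,1)^\T$. Then $0\in P\cap S$, but $\lambda^\T f$ has the derivative $-\lambda_2\neq0$ at $0$ for every $\lambda\in\R^2_{++}$. By Proposition \ref{prop:qc}, no Cobb-Douglas or CES utility with positive parameters recovers this point. This contradicts \cite[Theorems 3.7(ii), 3.20(ii), 3.21(i)]{lsss}, whose proofs use positive weighted sums at points which need not be properly Pareto optimal.
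\end{remark}

We therefore give up quasiconcavity, but only through functions of one variable.

\begin{definition}
An outer function is a strictly increasing $C^\infty$ function $\Phi:\R\to\R$ with $\Phi(0)=0$, which is concave on $(-\infty,0]$ and convex on $[0,\infty)$.
\end{definition}

The odd powers $t,t^3,t^5,\ldots$ are the main examples. For every outer function we have $\Phi(t)\to-\infty$ as $t\to-\infty$, the function $t\Phi'(t)$ is nondecreasing on $[0,\infty)$, and
\begin{equation}\label{eq:outer}
0<\Phi(t)\le t\Phi'(t)\quad\text{for } t>0,\qquad t\Phi'(t)\le\Phi(t)<0\quad\text{for } t<0.
\end{equation}

\begin{definition}
Let $\Phi_1,\ldots,\Phi_r$ be outer functions, $b\in\R^r$, and $(\alpha_{kj})$ a nonnegative $r\times m$ matrix without zero columns. The nested linear and the nested Cobb-Douglas utility functions are
\begin{align*}
u_{\mathrm{NL}}(y)&\triangleq\sum_{k=1}^r\Phi_k\Big(\sum_{j=1}^m\alpha_{kj}\,y_j-b_k\Big), && y\in\R^m_+,\\
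u_{\mathrm{NCD}}(y)&\triangleq\exp\sum_{k=1}^r\Phi_k\Big(\sum_{j=1}^m\alpha_{kj}\log y_j-b_k\Big), && y\in\R^m_{++},
\end{align*}
with $u_{\mathrm{NCD}}\triangleq0$ on the boundary of $\R^m_+$. They have degree at most $N$ if $\Phi_k(t)=t^{N_k}$ with odd $N_k\le N$ for all $k$.
\end{definition}

In the latter case, $u_{\mathrm{NL}}$ is a polynomial of degree at most $N$, and $u_{\mathrm{NCD}}$ is real analytic on $\R^m_{++}$. Degree one gives, up to constants, the linear and Cobb-Douglas utilities with positive parameters.

\begin{proposition}\label{prop:basic}
The following statements hold:
\begin{itemize}
\item[(i)] $u_{\mathrm{NL}}$ is strictly monotone on $\R^m_+$;
\item[(ii)] $u_{\mathrm{NCD}}$ is a continuous barrier, and it is $C^\infty$ and strictly monotone on $\R^m_{++}$.
\end{itemize}
\end{proposition}
\begin{proof}
Strict monotonicity holds since each $\Phi_k$ is strictly increasing and no column vanishes. If $y\in\R^m_{++}$ tends to a boundary point, then all inner sums in $u_{\mathrm{NCD}}$ stay bounded above, and at least one tends to $-\infty$. Hence, $u_{\mathrm{NCD}}(y)\to0$. The rest is clear.
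\end{proof}

Theorem \ref{th:lsss} thus applies for every choice of the parameters. For the converse, we ask that the coalitions' deficits outweigh their surpluses.

\begin{definition}
Let $\lambda^1,\ldots,\lambda^r\in\R^m_+$ have their sum in $\R^m_{++}$, and let $\Phi_1,\ldots,\Phi_r$ be outer functions. A point $\widehat x\in F$ is balanced by these data if the functions $v_k(x)\triangleq(\lambda^k)^\T(f(\widehat x)-f(x))$ satisfy
\begin{equation}\label{eq:balance}
\sum_{k=1}^r v_k^+\,\Phi_k'(v_k^+)\le\frac12\sum_{k=1}^r\big|\Phi_k(-v_k^-)\big|\quad\text{on } F.
\end{equation}
\end{definition}

\begin{theorem}\label{th:balance}
Let $\widehat x\in F$ be balanced. Put $\widehat y\triangleq a-f(\widehat x)$ and $\widehat X\triangleq\{x\in K:f(x)=f(\widehat x)\}$.
\begin{itemize}
\item[(i)] For $u=u_{\mathrm{NL}}$ with $\alpha_{kj}=\lambda^k_j$ and $b_k=(\lambda^k)^\T\widehat y$, the point $\widehat x$ solves \eqref{eq:scal}.
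\item[(ii)] Let $\widehat x\in S$. For $u=u_{\mathrm{NCD}}$ with $\alpha_{kj}=\lambda_j^k\widehat y_j$ and $b_k=\sum_j\alpha_{kj}\log\widehat y_j$, the solution set of \eqref{eq:scal} is $\widehat X$, the optimal value is $1$, and
\begin{equation}\label{eq:star}
h'(x;x^*-x)\ge\tfrac12\,h(x)\big(1-h(x)\big)\qquad\forall x\in S,\ x^*\in\widehat X.
\end{equation}
In particular, every stationary point of \eqref{eq:scal} in $S$ is a solution.
\end{itemize}
\end{theorem}
\begin{proof}
(i) On $F$ we have $h=\sum_k\Phi_k(v_k)$, which is nonpositive by \eqref{eq:outer} and \eqref{eq:balance}. Moreover, $h(\widehat x)=0$.

(ii) On the open convex set $\{f<a\}$ define
\[
g_k(x)\triangleq\sum_{j=1}^m\lambda^k_j\,\widehat y_j\log\frac{a_j-f_j(x)}{\widehat y_j},\qquad H\triangleq\log h=\sum_{k=1}^r\Phi_k(g_k).
\]
Each $g_k$ is concave and vanishes on $\widehat X$. Since $\log t\le t-1$, with equality only for $t=1$, we have $g_k\le v_k$, and equality for all $k$ forces $f(x)=f(\widehat x)$. Put
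\[
\Gamma\triangleq\sum_k g_k^+\Phi_k'(g_k^+),\qquad \Lambda\triangleq\sum_k|\Phi_k(-g_k^-)|.
\]
As $g_k^+\le v_k^+$ and $g_k^-\ge v_k^-$, condition \eqref{eq:balance} gives $\Gamma\le\Lambda/2$ on $S$. With \eqref{eq:outer} we obtain
\[
-\Lambda\le H\le\Gamma-\Lambda\le-\Lambda/2\le0\quad\text{on } S.
\]
Suppose that $x\in S$ and $H(x)=0$. Then $\Lambda(x)=0$, so $v_k(x)\ge g_k(x)\ge0$ for all $k$. The right-hand side of \eqref{eq:balance} vanishes at $x$, whence $v_k(x)=g_k(x)=0$ for all $k$, and $x\in\widehat X$. Since $h=1$ on $\widehat X$ and $h\le0$ on $K\setminus S$, the solution set is $\widehat X$.

Finally, concavity gives $g_k'(x;x^*-x)\ge g_k(x^*)-g_k(x)=-g_k(x)$. Using $\Phi_k'\ge0$ and \eqref{eq:outer}, we get
\[
H'(x;x^*-x)\ge-\sum_k g_k(x)\,\Phi_k'(g_k(x))\ge\Lambda(x)-\Gamma(x)\ge\frac{\Lambda(x)}2\ge-\frac{H(x)}2.
\]
Multiplying by $h(x)$ and using $-\log h\ge1-h$ yields \eqref{eq:star}.
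\end{proof}

\section{Recovery of Pareto optimal points}\label{sec:recovery}

We consider general, subanalytic, and polynomial problems. We call \eqref{eq:mop} subanalytic if the compact set $f(F)$ is subanalytic. This holds, for example, if $K$ is semialgebraic and each $f_j$ is semialgebraic or real analytic, see \cite{bm}.

\begin{definition}
Let $n\ge1$, $m\ge2$, $p\ge0$, and let $d\ge2$ be even. Problem \eqref{eq:mop} is of type $(n,m,p,d)$ if
\[
K=\{x\in Q:\ c_i(x)\le0,\ i=1,\ldots,p\},
\]
where $Q\subseteq\R^n$ is a polyhedron, and all $f_j$ and $c_i$ are convex polynomials of degree at most $d$.
\end{definition}

A convex polynomial which is not affine has even degree, so the parity of $d$ is no restriction. Our main results are the next two theorems. In both, $D$ is the number in \eqref{eq:D}.

\begin{theorem}\label{th:main}
Every $\widehat x\in P\cap F$ is balanced with $r\le m$, so that Theorem \ref{th:balance} applies to it. More precisely:
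\begin{itemize}
\item[(i)] for every problem \eqref{eq:mop}, suitable outer functions exist;
\item[(ii)] if \eqref{eq:mop} is subanalytic, they can be taken to be odd powers $t^{N_k}$;
\item[(iii)] if \eqref{eq:mop} is of type $(n,m,p,d)$, one can moreover achieve $N_k\le D$ for all $k$. For $p=0$ one can take $N_k=1+d+\dots+d^{k-1}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:lower}
For every type $(n,m,p,d)$ there are a problem of this type and a point $\widehat x\in P\cap S$ with the following property. If $u$ is $C^\infty$ and monotone near $\widehat y= a-f(\widehat x)$, and $\widehat x$ solves \eqref{eq:scal}, then for some $j$
\[
\frac{\partial^i u}{\partial y_j^i}(\widehat y)=0,\qquad i=1,\ldots,D-1.
\]
In particular, $\widehat x$ is recovered neither by a strictly monotone polynomial nor by a nested utility function of degree less than $D$.
\end{theorem}

Combined with Theorem \ref{th:lsss} and Proposition \ref{prop:basic}, these theorems give an exact description. For every problem of type $(n,m,p,d)$, the set $P\cap F$ is the union of the solution sets of \eqref{eq:scal} over all $u_{\mathrm{NL}}$ with $r\le m$ and degree at most $D$. If $S\ne\emptyset$, the same holds for $P\cap S$ and $u_{\mathrm{NCD}}$. Both assertions fail if $D$ is replaced by a smaller number.

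\subsection{General convex problems}

The first part needs only compactness. The outer function it provides depends on the problem and on the point.

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
We take $r=m$, $\lambda^k=e_k$, and one outer function $\Phi$ for all $k$. Let $\theta(t)\triangleq e^{-1/t}$ for $t>0$ and $\theta(t)\triangleq0$ otherwise. This $C^\infty$ function is nondecreasing, is at most $1$, and has bounded derivatives of every order. For $t\le0$ put $\Phi(t)\triangleq\int_0^t\theta(-\xi)\,d\xi$. For $t>0$ let
\[
\omega(t)\triangleq\min\Big(\{1\}\cup\Big\{\sum_k|\Phi(-v_k^-(x))|:\ x\in F,\ \max_k v_k(x)\ge t\Big\}\Big).
\]
The function $\omega$ is nondecreasing. It is positive, because $F$ is compact and $\widehat x\in P$. Let $M>0$ bound all $v_k$ on $F$ from above. We extend $\Phi$ to $\R$ by
\[
\Phi'(t)\triangleq\theta(-t)+\frac1{2mM}\sum_{i=1}^\infty2^{-i}\,\omega(1/i)\,\theta(t-1/i).
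\]
The series converges uniformly with all its derivatives. Its sum vanishes for $t\le0$, and is positive and nondecreasing for $t>0$. Thus, $\Phi$ is an outer function. For $t>0$ only the terms with $1/i<t$ contribute, so $\Phi'(t)\le\omega(t)/(2mM)$. If $x\in F$ and $t=\max_kv_k(x)>0$, then the left-hand side of \eqref{eq:balance} is at most $\omega(t)/2$, which does not exceed the right-hand side. If $t\le0$, the left-hand side vanishes.
\end{proof}

\subsection{Subanalytic problems}

For odd powers, condition \eqref{eq:balance} follows from a triangular system of inequalities.

\begin{lemma}\label{lem:tri}
Let $\widehat x\in F$, let $\lambda^1,\ldots,\lambda^r\in\R^m_+$ have their sum in $\R^m_{++}$, and let $N_1,\ldots,N_r$ be odd. Assume that
\begin{equation}\label{eq:tri}
(v_k^+)^{N_k}\le C\sum_{i<k}(v_i^-)^{N_i}\quad\text{on } F,\qquad k=1,\ldots,r.
\end{equation}
Then, for all small $\varepsilon>0$, the point $\widehat x$ is balanced by the vectors $\varepsilon^{k/N_k}\lambda^k$ and the powers $\Phi_k(t)=t^{N_k}$.
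\end{lemma}
\begin{proof}
For $\varepsilon\le1$, the left-hand side of \eqref{eq:balance} for the rescaled vectors is
\[
\sum_kN_k\,\varepsilon^k(v_k^+)^{N_k}\le C\varepsilon\Big(\sum_kN_k\Big)\sum_i\varepsilon^i(v_i^-)^{N_i},
\]
while the right-hand side is $\frac12\sum_i\varepsilon^i(v_i^-)^{N_i}$.
\end{proof}

We use two known results.
\begin{itemize}
\item \cite[Theorem 1]{che}: Let $U_0\subseteq\R^m$ be closed and convex, and let $\widehat t$ be a maximal point of $U_0$ for the componentwise order. Then there are $r\le m$ and $\lambda^1,\ldots,\lambda^r\in\R^m_+\setminus\{0\}$, with $\lambda^r\in\R^m_{++}$, such that $\widehat t\in U_k\triangleq\arg\max_{t\in U_{k-1}}(\lambda^k)^\T t$ for $k=1,\ldots,r$.
\item The \L ojasiewicz inequality \cite[Theorem 6.4]{bm}: Let $\varphi,\psi$ be continuous subanalytic functions on a compact subanalytic set, with $\varphi^{-1}(0)\subseteq\psi^{-1}(0)$. Then $|\psi|^N\le C|\varphi|$ for some $C,N>0$. As $\psi$ is bounded, $N$ may be increased.
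\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
The set $U_0\triangleq f(\widehat x)-f(F)-\R^m_+$ is closed and convex, and $0$ is a maximal point of it. Take $\lambda^1,\ldots,\lambda^r$ as above. Let $x\in F$ satisfy $v_i(x)\ge0$ for all $i<k$. By induction on $i$, the vector $f(\widehat x)-f(x)$ lies in $U_i$ for all $i<k$, and hence $v_k(x)\le0$.

In particular, $v_1^+=0$ on $F$, and we put $N_1=1$. Given $N_1,\ldots,N_{k-1}$, the function $v_k^+$ vanishes at every zero of $\sum_{i<k}(v_i^-)^{N_i}$ in $F$. Both are continuous semialgebraic functions of $f(x)$. The \L ojasiewicz inequality on $f(F)$ gives \eqref{eq:tri} with some odd $N_k$, and Lemma \ref{lem:tri} applies.
\end{proof}

\subsection{Polynomial problems}

The preceding argument gives no control of the exponents. To obtain it, we treat objectives and constraints together, so that all intermediate sets are polytopes. We need the following error bound, cf. \cite{wangpang,residual}. We claim no novelty for it, and prove it in the Appendix.

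\begin{lemma}\label{lem:eb}
Let $R$ be a polytope and $\varphi$ a concave polynomial of degree at most $d$, where $d\geq 2$, such that $\max_R\varphi=0$. Then $Z\triangleq\{x\in R:\varphi(x)=0\}$ is a polytope, and $\dist(x,Z)^d\le-C\varphi(x)$ for all $x\in R$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}(iii)]
Let $Q_0$ be the intersection of $Q$ with a box containing $F$. Consider the vector of $m+p$ concave polynomials
\[
w(x)\triangleq\big(f_1(\widehat x)-f_1(x),\ldots,f_m(\widehat x)-f_m(x),\,-c_1(x),\ldots,-c_p(x)\big)^\T.
\]
It satisfies $w(\widehat x)\ge0$.

\emph{Step 1: a chain of polytopes.} Given a polytope $Q_{l-1}\ni\widehat x$, consider the convex cone
\[
\mathcal M_l\triangleq\{\mu\in\R^{m+p}_+:\ \mu^\T w\le0\text{ on }Q_{l-1}\}.
\]
Choose $\mu^l\in\mathcal M_l$ whose support $J_l$ contains the support of every element of $\mathcal M_l$. Put
\[
\varphi_l\triangleq(\mu^l)^\T w,\qquad Q_l\triangleq\{x\in Q_{l-1}:\varphi_l(x)=0\},\qquad J_0\triangleq\emptyset.
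\]
Since $w(\widehat x)\ge0$, we have $\widehat x\in Q_l$. By Lemma \ref{lem:eb}, $Q_l$ is a polytope. The cones $\mathcal M_l$ increase with $l$, and so do the sets $J_l$. Each $w_j$ with $j\in J_l$ is affine on $Q_l$, because a positive combination of these concave functions vanishes there. We claim:
\begin{equation}\label{eq:claim}
\text{if }\{1,\ldots,m\}\not\subseteq J_l,\text{ then some }w_j\text{ with }j\in J_l\text{ is not affine on }Q_{l-1}.
\end{equation}
Assume the contrary. Then $R\triangleq\{x\in Q_{l-1}:w_j(x)\ge0,\ j\in J_l\}$ is described by affine inequalities and contains $\widehat x$. No $x\in R$ has $w_j(x)>0$ for all $j\notin J_l$, since such a point would lie in $K$ and dominate $\widehat x$. By the theorem of the alternative for convex inequalities \cite[Theorem 21.1]{rock}, there is a nonzero $\mu\ge0$, vanishing on $J_l$, with $\mu^\T w\le0$ on $R$. Hence, $\widehat x$ maximizes $\mu^\T w$ on $R$, with value $0$. The constraints being affine, Lagrange multipliers exist. That is, there is $\mu'\ge0$, supported in $J_l$, with $(\mu+\mu')^\T w\le0$ on $Q_{l-1}$. So $\mu+\mu'\in\mathcal M_l$ has support not contained in $J_l$. This contradiction proves \eqref{eq:claim}.

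The index $j$ in \eqref{eq:claim} does not belong to $J_{l-1}$. Moreover, $\dim Q_l<\dim Q_{l-1}$, since the polynomial $w_j$ is affine on the affine hull of $Q_l$, but not on $Q_{l-1}$. Consequently, there is a first $L$ with $\{1,\ldots,m\}\subseteq J_L$, and $L-1\le n$. Also $L-1\le|J_{L-1}|\le m+p-1$. Thus,
\begin{equation}\label{eq:length}
L-1\le s.
\end{equation}

\emph{Step 2: the vectors and the exponents.} Let $\overline\mu^l\in\R^m_+$ consist of the first $m$ entries of $\mu^l$. Call $l\in\{1,\ldots,L\}$ essential if $\overline\mu^l$ is not in the linear span of $\overline\mu^1,\ldots,\overline\mu^{l-1}$. Let $l_1<\dots<l_r$ be the essential indices, so that $r\le m$. The vector $\overline\mu^L$ is positive, whereas its predecessors have a common zero entry. Hence, $l_r=L$. We put
\[
\lambda^k\triangleq\overline\mu^{\,l_k},\qquad N_1\triangleq1,\qquad N_{k+1}\triangleq d^{\,l_{k+1}-l_k}N_k+1.
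\]
The numbers $N_k$ are odd and increasing, and
\[
N_r=1+\sum_{k=1}^{r-1}d^{\,L-l_k}.
\]
By \eqref{eq:length}, this sum consists of at most $m-1$ distinct powers $d^i$ with $1\le i\le s$. Therefore, $N_r\le D$. If $p=0$, then the support of $\overline\mu^l=\mu^l$ grows at every step. In this case $l_k=k$ and $N_k=1+d+\dots+d^{k-1}$.

\emph{Step 3: verification of \eqref{eq:tri}.} For $x\in F$ define
\[
\delta_l\triangleq\dist(x,Q_l),\qquad \psi_l\triangleq(\overline\mu^l)^\T(f(\widehat x)-f(x)),\qquad \eta_l\triangleq\sum_{i=1}^l\big(\delta_i+|\psi_i|\big).
\]
These quantities are bounded on $F$, and $\delta_0=\eta_0=0$. Since all $c_i(x)\le0$, we have $\psi_l\le\varphi_l(x)$. Let $z$ be the projection of $x$ onto $Q_{l-1}$. As $\varphi_l$ is Lipschitz on $Q_0$ and $\varphi_l(z)\le0$, we obtain
\begin{equation}\label{eq:plus}
\psi_l^+\le C\delta_{l-1}\le C\eta_{l-1},
\end{equation}
as well as $-\varphi_l(z)\le C\delta_{l-1}+\psi_l^-$. Lemma \ref{lem:eb} now gives
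\[
\delta_l^d\le\big(\delta_{l-1}+\dist(z,Q_l)\big)^d\le C(\delta_{l-1}+\psi_l^-).
\]
By boundedness, $\eta_l^d\le C(\eta_{l-1}+\delta_l^d+|\psi_l|)$. Together with \eqref{eq:plus}, this yields
\[
\eta_l^d\le C(\eta_{l-1}+\psi_l^-),\qquad l=1,\ldots,L.
\]
If $l$ is not essential, then $\psi_l$ is a fixed linear combination of $\psi_1,\ldots,\psi_{l-1}$. Then $|\psi_l|\le C\eta_{l-1}$, and so $\eta_l^d\le C\eta_{l-1}$.

Put $E_k\triangleq\eta_{l_k-1}$, and note that $v_k=\psi_{l_k}$. No index below $l_1$ is essential, so $E_1=0$. Chaining the last two estimates over $l=l_k,\ldots,l_{k+1}-1$ gives
\[
E_{k+1}^{\,q_k}\le C(E_k+v_k^-),\qquad\text{where } q_k\triangleq d^{\,l_{k+1}-l_k}.
\]
We raise this inequality to the power $N_k$. Since $N_{k+1}=q_kN_k+1$ and $E_{k+1}$ is bounded,
\[
E_{k+1}^{N_{k+1}}\le C\big(E_k^{N_k}+(v_k^-)^{N_k}\big).
\]
By induction, $E_k^{N_k}\le C\sum_{i<k}(v_i^-)^{N_i}$. As $v_k^+\le CE_k$ by \eqref{eq:plus}, we arrive at \eqref{eq:tri}. Lemma \ref{lem:tri} completes the proof.
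\end{proof}

\begin{remark}\label{rem:affine}
By \eqref{eq:claim}, each step $l<L$ adds to $J_{l-1}$ the index of a function which is not affine. Hence, $L-1$ is also bounded by the number of such functions among the $f_j$ and $c_i$.
\end{remark}

\subsection{Optimality of the degree}

Let $u$ be $C^\infty$ and monotone in a neighbourhood of $\widehat y$. We denote by $\nu_j\in\{1,2,\ldots,\infty\}$ the order of vanishing of $\sigma\mapsto u(\widehat y+\sigma e_j)-u(\widehat y)$ at $\sigma=0$. By monotonicity, a finite $\nu_j$ is odd. The next lemma shows that mixed terms of $u$ cannot compensate for a low order along an axis.

\begin{lemma}\label{lem:order}
Let $i\ne j$, and let $q\geq 2$ be even. If $u(\widehat y-\sigma^qe_i+\sigma e_j)\le u(\widehat y)$ for all small $\sigma>0$, then $\nu_j\ge q\nu_i+1$.
\end{lemma}
\begin{proof}
Assume the contrary. Then $\nu_j$ is finite and odd, so $\nu_j<q\nu_i$. Put $g(\xi,\zeta)\triangleq u(\widehat y+\xi e_i+\zeta e_j)-u(\widehat y)$. Give $\xi$ the weight $q$ and $\zeta$ the weight $1$. Let $\kappa$ be the smallest weight of a monomial occurring in the Taylor series of $g$ at the origin. Then $1\le\kappa\le\nu_j$. By Taylor's theorem,
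\[
\pi(\xi,\zeta)\triangleq\lim_{\sigma\downarrow0}\sigma^{-\kappa}g(\sigma^q\xi,\sigma\zeta)
\]
is the sum of the terms of weight $\kappa$. It is a nonzero polynomial, and it is monotone on all of $\R^2$. Since $\kappa<q\nu_i$, we have $\pi(\xi,0)=0$ for all $\xi$. For each $\zeta>0$, the polynomial $\pi(\cdot,\zeta)$ is therefore nondecreasing and nonnegative on $\R$, and hence constant. It follows that $\pi=c\,\zeta^\kappa$ with $c>0$. But the assumption gives $\pi(-1,1)\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $r\triangleq\min\{m,s+1\}\ge2$, $a\triangleq(1,\ldots,1)^\T$, and $x_0\triangleq0$. Let
\[
K\triangleq\{x\in[-1,1]^n:\ x_i^d-x_{i-1}\le0,\ i=r,\ldots,s\},
\]
\[
f_j(x)\triangleq x_j^d-x_{j-1}\quad(j<r),\qquad f_r(x)\triangleq-x_s,\qquad f_j(x)\triangleq0\quad(r<j\le m).
\]
There are $s-r+1\le p$ nonlinear constraints, and we set the remaining $c_i$ to zero. If $x\in K$ and $f(x)\le0$, then successively $x_1=\dots=x_s=0$, so $f(x)=0$. Hence, $\widehat x\triangleq0$ lies in $P\cap S$.

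Suppose that $\widehat x$ solves \eqref{eq:scal}, and let $\sigma\in(0,1)$. For $j\le r-2$, the point $x=\sigma e_j\in K$ satisfies $a-f(x)=\widehat y-\sigma^de_j+\sigma e_{j+1}$. Lemma \ref{lem:order} gives $\nu_{j+1}\ge d\nu_j+1$. Thus,
\[
\nu_{r-1}\ge1+d+\dots+d^{r-2}.
\]
Next, let $x_i=\sigma^{d^{s-i}}$ for $r-1\le i\le s$, and $x_i=0$ otherwise. Then $x\in K$ and $a-f(x)=\widehat y-\sigma^qe_{r-1}+\sigma e_r$ with $q=d^{s-r+2}$. Lemma \ref{lem:order} gives
\[
\nu_r\ge1+d^{s-r+2}(1+d+\dots+d^{r-2})=1+\sum_{i=s-r+2}^sd^{\,i}=D,
\]
because $s-r+2=\max\{1,s-m+2\}$. This is the first assertion.

Along the $r$-th axis, a strictly monotone polynomial of degree at most $N$ is a nonconstant polynomial of degree at most $N$ in $y_r$. If $u_{\mathrm{NCD}}$ has degree at most $N$, the same is true of $\log u_{\mathrm{NCD}}$ in the variable $\log y_r$. In both cases $N\ge\nu_r\ge D$.
\end{proof}

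The same lemma shows that both assumptions behind Theorem \ref{th:main}(ii) are needed.

\begin{proposition}
Let $a=(1,1)^\T$. In each of the following cases, $\widehat x=0$ is a Pareto optimal Slater point which solves \eqref{eq:scal} for no $u$ that is real analytic and strictly monotone near $\widehat y$:
\begin{itemize}
\item[(i)] the convex $C^\infty$ problem with $K=[-1,1]$, $f_1(x)=\int_0^x(x-\xi)e^{-1/\xi^2}d\xi$, and $f_2(x)=-x$;
\item[(ii)] the nonconvex semialgebraic problem with $K=\{(\sigma^2,-\sigma),(-\sigma,\sigma^2):\sigma\in[0,1]\}$ and $f(x)=x$.
\end{itemize}
\end{proposition}
\begin{proof}
In both cases $f(0)=0$, and every other feasible point has a positive objective value. So $0\in P\cap S$. For analytic and strictly monotone $u$, the orders $\nu_1,\nu_2$ are finite. Suppose that $0$ solves \eqref{eq:scal}. In (i), for every even $q$ we have $f_1(\sigma)\le\sigma^q$ for small $\sigma>0$. Monotonicity and Lemma \ref{lem:order} give $\nu_2>q$ for all such $q$. In (ii), the lemma gives $\nu_2>2\nu_1$ and $\nu_1>2\nu_2$. Both conclusions are impossible.
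\end{proof}

\section{Algorithmic developments}\label{sec:algo}

In this section the $f_j$ are differentiable with locally Lipschitz gradients. We use \cite[Algorithm 1]{lsss} with projected gradient directions and backtracking. Given $\tau>0$, $\beta,\gamma\in(0,1)$, and $x^0\in S$, it computes
\begin{equation}\label{eq:alg}
z^k\triangleq\operatorname{Proj}_K\big(x^k+\tau\nabla h(x^k)\big)-x^k,\qquad x^{k+1}\triangleq x^k+\sigma_kz^k,
\end{equation}
where $\sigma_k$ is the largest $\sigma\in\{1,\beta,\beta^2,\ldots\}$ with
\begin{equation}\label{eq:armijo}
h(x^k+\sigma z^k)\ge h(x^k)+\gamma\sigma\nabla h(x^k)^\T z^k.
\end{equation}
No projection onto $F$ is needed.

The convergence result \cite[Theorem 4.4]{lsss} concerns limit points and assumes a pseudoconcave barrier. If that barrier is strictly monotone, Proposition \ref{prop:qc} confines the limit points to the properly Pareto optimal ones. We replace pseudoconcavity by \eqref{eq:star}, which is a condition of quasar-convexity type \cite{hss}. The proof then follows the usual lines for convex objectives, see \cite{iusem} and, for open domains, \cite{sato}.

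\begin{theorem}\label{th:conv}
Let $\widehat x\in P\cap S$, and let $u=u_{\mathrm{NCD}}$ be given by Theorems \ref{th:main} and \ref{th:balance}(ii). For every $x^0\in S$, the scheme \eqref{eq:alg}--\eqref{eq:armijo} is well defined and the following statements hold:
\begin{itemize}
\item[(i)] all $x^k$ are Slater points, and $\underline\sigma\triangleq\inf_k\sigma_k>0$;
\item[(ii)] for all $k\ge0$,
\[
h(\widehat x)-h(x^k)\le\frac{\|x^0-\widehat x\|^2+2\tau/\gamma}{\underline\sigma\,\tau\,h(x^0)\,(k+1)};
\]
\item[(iii)] the whole sequence $\{x^k\}$ converges to a Pareto optimal point $\overline x$ with $f(\overline x)=f(\widehat x)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The set $\mathcal L\triangleq\{x\in K:h(x)\ge h(x^0)\}$ is compact and lies in the open set $\{f<a\}$, where $\nabla h$ is locally Lipschitz. Hence, there are $\varrho,M>0$ such that every closed ball of radius $\varrho$ centered in $\mathcal L$ lies in $\{f<a\}$, and $\nabla h$ is bounded by $M$ and $M$-Lipschitz on it. Let $x^k\in\mathcal L$. The projection satisfies
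\begin{equation}\label{eq:proj}
\big(\tau\nabla h(x^k)-z^k\big)^\T(x-x^k-z^k)\le0\qquad\forall x\in K.
\end{equation}
For $x=x^k$ we get $\tau\nabla h(x^k)^\T z^k\ge\|z^k\|^2$, and thus $\|z^k\|\le\tau M$. By the descent lemma, \eqref{eq:armijo} holds for all $\sigma\le\min\{1,\varrho/(\tau M),2(1-\gamma)/(\tau M)\}$. So $\sigma_k$ is at least $\beta$ times this minimum, and $x^{k+1}\in\mathcal L$.

(ii) Let $x^*\in\widehat X$ and $\Delta_k\triangleq1-h(x^k)\in[0,1)$. For $x=x^*$, inequality \eqref{eq:proj} reads
\[
(z^k)^\T(x^*-x^k)\ge\tau\nabla h(x^k)^\T(x^*-x^k)-\tau\nabla h(x^k)^\T z^k+\|z^k\|^2.
\]
Using first $\sigma_k\le1$, and then \eqref{eq:star} and \eqref{eq:armijo}, we obtain
\begin{align}
\|x^{k+1}-x^*\|^2&\le\|x^k-x^*\|^2-2\sigma_k\tau\nabla h(x^k)^\T(x^*-x^k)+2\sigma_k\tau\nabla h(x^k)^\T z^k\notag\\
&\le\|x^k-x^*\|^2-\underline\sigma\,\tau\,h(x^0)\Delta_k+\frac{2\tau}\gamma(\Delta_k-\Delta_{k+1}).\label{eq:fejer}
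\end{align}
We sum these inequalities for $x^*=\widehat x$. Since $\Delta_k$ is nonincreasing, the bound follows.

(iii) By (ii), a limit point $\overline x\in\mathcal L$ satisfies $h(\overline x)=1$, so $\overline x\in\widehat X\subseteq P$. By \eqref{eq:fejer}, the sequence $\|x^k-\overline x\|^2+(2\tau/\gamma)\Delta_k$ is nonincreasing. It tends to zero along a subsequence, and hence $x^k\to\overline x$.
\end{proof}

\begin{remark}
As in the recovery statements of \cite{lsss}, the parameters depend on the point to be recovered. For other parameters, all solutions of \eqref{eq:scal} are still Pareto optimal. We do not claim that all stationary points are then solutions.
\end{remark}

\section{Portfolio selection}\label{sec:portfolio}

We return to the model in \cite[Section 5]{lsss}, written in minimization form. Here, $K$ is the unit simplex and
\[
f_1(x)=\tfrac12x^\T\Sigma x,\qquad f_2(x)=-\mu^\T x,\qquad f_3(x)=-\mathit{ESG}^\T x,
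\]
with the covariance matrix $\Sigma$, the expected returns $\mu$, and the sustainability scores $\mathit{ESG}$. Only $f_1$ is not affine. By Theorem \ref{th:main}(iii) and Remark \ref{rem:affine}, every portfolio in $P\cap F$ is recovered with at most two terms, whose exponents are $1$ and $3$. This remains true for any number of further linear criteria.

The cubic term is needed at a familiar point. Let $\Sigma$ have smallest eigenvalue $\kappa>0$, and let $\mu$, $\mathit{ESG}$, and the all-ones vector $\mathbf 1$ be linearly independent. Assume that the minimum variance portfolio $\widehat x$ has positive entries and is a Slater point. It is Pareto optimal as the unique minimizer of $f_1$, and $\Sigma\widehat x$ is a multiple of $\mathbf 1$. If $\widehat x$ solves \eqref{eq:scal} for a differentiable $u$, then stationarity forces
\[
\frac{\partial u}{\partial y_2}(\widehat y)\,\mu+\frac{\partial u}{\partial y_3}(\widehat y)\,\mathit{ESG}\in\R\mathbf 1,
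\]
so both partial derivatives vanish. This excludes the Cobb-Douglas and CES utilities with positive parameters. As finite orders $\nu_j$ are odd, it also excludes all strictly monotone polynomials of degree at most two.

Suitable parameters can be written down. Take $N_1=1$, $N_2=3$, and
\[
\lambda^1=(1,0,0)^\T,\qquad\lambda^2=\varepsilon^{1/3}(0,1,1)^\T,\qquad0<\varepsilon\le\frac{\kappa}{12\sqrt2\,\|\mu+\mathit{ESG}\|^3}.
\]
On $K$ we have $v_1(x)\le-\frac\kappa2\|x-\widehat x\|^2$. Since $K$ has diameter $\sqrt2$,
\[
3\big(v_2^+(x)\big)^3\le3\sqrt2\,\varepsilon\,\|\mu+\mathit{ESG}\|^3\,\|x-\widehat x\|^2\le\tfrac12v_1^-(x).
\]
Hence, \eqref{eq:balance} holds. For the corresponding nested Cobb-Douglas utility, the scheme \eqref{eq:alg}--\eqref{eq:armijo} converges to $\widehat x$ from every Slater point.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:eb}]
After a translation, $0\in Z$. Write $-\varphi(x)=b^\T x+g(x)$, where $g=\sum_{i=2}^dg_i$ and $g_i$ is homogeneous of degree $i$. The polynomial $g$ is convex with $g(0)=0$ and $\nabla g(0)=0$, so $g\ge0$. Optimality of the origin gives $b^\T x\ge0$ on $R$.

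The set $V\triangleq\{g=0\}$ is convex. If $x\in V$, then $g$ vanishes on the segment from $0$ to $x$, and hence on the line $\R x$. Thus, $V$ is a subspace, and $Z=\{x\in R\cap V:b^\T x\le0\}$ is a polytope. For $v\in V$ and $t\in(0,1)$ we have
\[
g(x+v)\le(1-t)\,g\Big(\frac x{1-t}\Big)+t\,g\Big(\frac vt\Big)=(1-t)\,g\Big(\frac x{1-t}\Big).
\]
Letting $t\downarrow0$, and applying the result also to $-v$, we get $g(x+v)=g(x)$.

The next estimate is a familiar one for convex polynomials, cf. \cite{bnw}. Let $z\in V^\perp$ be a unit vector and $\sigma\ge0$. By convexity, $0\le g(\xi\sigma z)\le g(\sigma z)$ for $\xi\in[0,1]$. All norms on the univariate polynomials of degree at most $d$ are equivalent, so
\[
\sum_{i=2}^d|g_i(z)|\,\sigma^i\le C\,g(\sigma z),
\]
where $C$ depends only on $d$. The function $\sum_i|g_i|$ has no zero on the unit sphere of $V^\perp$, and is therefore bounded away from zero there. For $\sigma$ in a bounded interval, it follows that $\sigma^d\le Cg(\sigma z)$. Hence, $\dist(x,V)^d\le Cg(x)$ on $R$. This also holds trivially if $V=\R^n$.

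By Hoffman's bound \cite{hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Thus, $\dist(x,Z)\le C(\dist(x,V)+b^\T x)$ for $x\in R$. Since $R$ is bounded, we conclude that $\dist(x,Z)^d\le C(g(x)+b^\T x)=-C\varphi(x)$.
\end{proof}

\end{document}
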